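# Connectivity Is Enough: Near-Optimal Communication Complexity for Distributed Non-Convex Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Wang, Woodworth, Bullins and Srebro (2022) proved a convergence rate for distributed stochastic non-convex optimization under second-order heterogeneity. Their method synchronizes all $M$ machines in every round. We show that this synchronization is not needed to handle noise. Suppose that in each round the machines talk only to their neighbors in an arbitrary connected graph. We give an algorithm whose noise terms are those of the best possible algorithm on the complete graph, and whose heterogeneity term grows only with the average distance. This holds up to constants with an oracle that evaluates each sample at $O(\sqrt{\log M})$ points. With a two-point oracle, one term loses at most $O(\sqrt{\log M})$. On a ring, the gain over emulating the server is polynomial in $M$. Lower bounds for all randomized algorithms show that the rate is optimal on standard topologies, and optimal up to $O(\log^2M)$ on every graph. In the original setting, a variant attains the optimal number of rounds with as few as $O(\log^3M)$ messages per round after initialization, instead of $M$.

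## 1 Introduction

The problem of interest is to find an approximate stationary point of

$$F(x):=\frac1M\sum_{m=1}^MF_m(x),\qquad x\in\mathbb R^d, \tag{1.1}$$

where machine $m$ has a stochastic oracle for the non-convex function $F_m$. Each machine makes $K$ oracle calls per round, for $R$ rounds. Suppose the local Hessians are within $\tau$ of the Hessian of $F$. The main theorem of Patel et al. [1, Theorem 3.1] states that their method CE-LSGD achieves

$$\mathbb E\|\nabla F(\hat x)\|^2\preceq\frac{\Delta\tau}{R}+\frac{\Delta L}{\sqrt K\,R}+\mathcal S,\qquad \mathcal S:=\frac{\sigma^2}{MKR}+\Big(\frac{\sigma\Delta L}{MKR}\Big)^{2/3}. \tag{1.2}$$

BVR-L-SGD [2] has the same rate. Both methods average over all machines in every round.

The known guarantees are much weaker when machines reach only their neighbors. Decentralized variance-reduced methods [3, 4, 5, 6] have the right dependence on the accuracy $\epsilon$, but their round complexity deteriorates with the network. Without a similarity assumption this is unavoidable: order $D\Delta L/\epsilon$ rounds can be necessary, where $D$ is the diameter [7]. Similarity has been exploited on networks for convex problems [8]. For identical objectives and oracles that only have bounded variance, the near-optimal method of Tyurin and Richtárik [9] leaves distant machines out. Can a sparse network use all of its machines and still be as fast as a complete one?

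We show that it can. Define

$$\mathcal E(\chi):=\frac{\Delta L}{KR}+\min\Big\{\frac{\chi\Delta L}{\sqrt K\,R},\Big(\frac{\sigma\Delta L}{KR}\Big)^{2/3}\Big\}+\mathcal S. \tag{1.3}$$

| Method | Graph | Bound on $\mathbb E\lVert\nabla F(\hat x)\rVert^2$ |
|---|---|---|
| CE-LSGD [1], BVR-L-SGD [2] | complete | $\frac{\Delta\tau}R+\frac{\Delta L}{\sqrt KR}+\mathcal S$ |
| Lower bound, zero-respecting methods [1] | complete | $\frac{\Delta\tau}R+\frac{\Delta L}{KR}+\mathcal S$ |
| CE-LSGD with an emulated server | connected | $\frac{D\Delta\tau}R+\frac{\sqrt D\,\Delta L}{\sqrt KR}+\mathcal S$ |
| **PN-SGD (Theorem 3.1)** | connected | $\frac{\bar D\Delta\tau}R+\mathcal E(\chi)$ |
| **Lower bound, all randomized methods (Theorem 3.2)** | connected | $\frac{D_{\rm sep}\Delta\tau}R+\mathcal E(1)$ |

*Table 1: Rates for $R\succeq D$, each capped at $\Delta L$. Here $\bar D\le D$ is the average distance to a best root, and $D_{\rm sep}\preceq\bar D\preceq D_{\rm sep}\log^2M$. With an $n$-point oracle, $\chi\preceq1+\sqrt{\log M}/n$. On complete graphs and two-dimensional grids, $\chi\approx1$ already for $n=2$.*

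The contributions are as follows.

- **The rate (1.2) on every connected graph.** Our algorithm, Pipelined Nested SGD (PN-SGD), removes the factor $\sqrt D$ from the second term of the emulated rate, up to $\chi$. It also replaces $D$ by $\bar D$ in the first term. On the complete graph, with the oracle of [1], its guarantee implies (1.2).
- **Lower bounds for each graph.** The noise terms $\mathcal E(1)$ cannot be improved even with all-to-all communication. The heterogeneity term is tight on standard topologies and nearly tight on all others.
- **Fewer messages in the original setting.** On the complete graph, the optimal number $R$ of rounds is attained with $O(M+\sqrt M\Delta\tau/\epsilon+R\log^3M)$ vectors sent in total. CE-LSGD sends order $M$ vectors per round.

**Notation.** As in [1], $\preceq,\succeq,\approx$ hide numerical constants, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive numerical constants. Norms are Euclidean or operator norms.

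## 2 The Setting and the Server-Emulating Baseline

**Definition 1 (Problem class [1]).** Let $M\ge2$ and $0\le\tau\le2L$. A problem is in $\mathcal F_M^2(L,\Delta,\tau)$ if every $F_m$ is twice differentiable and $L$-smooth, $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau$ for all $m$ and $x$, and $F(0)-\inf F\le\Delta$.

No bound on $\nabla F_m-\nabla F$ is assumed.

**Definition 2 ($n$-point oracle [1]).** A call on machine $m$ names $n$ points and draws a fresh seed $z$. At each named point it returns unbiased estimates $f_m(x;z)$ of $F_m(x)$ and $g_m(x;z)$ of $\nabla F_m(x)$. For all $x,y$,

$$\mathbb E\|g_m(x;z)-\nabla F_m(x)\|^2\le\sigma^2,\qquad \mathbb E\|g_m(x;z)-g_m(y;z)\|^2\le L^2\|x-y\|^2.$$

In [1] the last condition is printed without the squares, but the proofs there use the form above. CE-LSGD uses $n=2$.

**Definition 3 (Algorithms on a graph).** The machines are the vertices of a known, connected, undirected graph. In each round, every machine makes up to $K$ successive oracle calls and then exchanges messages with its neighbors. A query may be any function of shared randomness and of the information that has reached the machine. A designated machine produces the output.

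The complete graph gives the intermittent communication setting of [1].

**Graph parameters.** Choose as *root* a machine with the smallest average distance to all machines, and call that average $\bar D$. Number the machines by increasing distance from the root, so that the root is machine 1. Let $B(h)$ be the set of machines within distance $h$ of the root. Connectivity gives

$$|B(h)|\ge\min\{M,\lfloor h\rfloor+1\}\ge\min\{M,h\}. \tag{2.1}$$

Set

$$\rho:=1+\sum_{j\ge0:\ 2^j\le M}\sqrt{\frac{2^j}{|B(2^j)|}},\qquad \chi:=\sqrt{1+\frac{\rho}{n^2}}.$$

By (2.1), $\rho\le2+\log_2M$ on every graph. If $|B(h)|\succeq\min\{M,h^2\}$, as on complete graphs and square grids, then $\rho\approx1$.

The lower bound involves the separation

$$D_{\rm sep}:=\max_{S,S'}\ \frac{\min\{|S|,|S'|\}}{M}\operatorname{dist}(S,S'),$$

where $S,S'$ range over nonempty sets of machines. Complete graphs, paths, rings, and equal-sided grids and tori of fixed dimension contain two sets of size $\succeq M$ at distance $\succeq D$. On these graphs $D_{\rm sep}\approx\bar D\approx D$.

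**Proposition 2.1.** *Every connected graph satisfies $D_{\rm sep}\preceq\bar D\preceq D_{\rm sep}\log^2M$.*

**The baseline.** A global average takes $O(D)$ rounds over a spanning tree, and each machine can make order $DK$ calls in that time. CE-LSGD can therefore be run with $(K,R)$ replaced by $(DK,R/D)$, up to constants. This gives the third row of Table 1, where the factor $\sqrt D$ remains even if all machines are identical.

## 3 The Algorithm and Min-max Optimality

In PN-SGD the root takes gradient steps, called *ticks*, and never waits. There are order $K$ ticks per round. The other machines send corrections. Nearby machines correct for the recent motion of the iterate, and distant machines correct for its older motion.

A simple count explains why connectivity suffices. Over $h$ rounds the iterate may move $h$ times as far as in one round, so the variance of a gradient difference grows by $h^2$. By (2.1), order $h$ machines can be consulted in that time, and each makes order $hK$ calls. These $h^2K$ calls cancel the growth.

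**Windows.** The *windows* are $w\in\{1,2,4,\dots,W\}$, and sums over $w$ range over this set. Let $\varphi(y)=\min\{y^{1/2},y^{-1/2}\}$. Given a parameter $\kappa\ge1$, window $w$ uses the following group and batch sizes:

$$S_w=B\Big(\frac w{4K}\Big),\qquad M_w=|S_w|,\qquad b_{m,w}=\Big\lceil w\,\varphi\Big(\frac w{m\kappa}\Big)+w\,\varphi\Big(\frac wW\Big)\Big\rceil. \tag{3.1}$$

Thus machine $m$ concentrates its work on windows near $m\kappa$ and near $W$.

**Anchors.** Put $x_t=0$ for $t\le0$, and let $q=\lfloor n/2\rfloor$. Each window predicts $x_t$ from iterates that are at least $w$ ticks old:

$$y_t^w=x_a+\frac{\lfloor q(t-a)/w\rfloor}{q}\,(x_a-x_{a-w}),\qquad a=a_w(t):=w\big(\lfloor t/w\rfloor-1\big). \tag{3.2}$$

**Jobs.** For each positive multiple $s$ of $w$, the *job* $(w,s)$ serves the ticks $t\in[s+w,s+2w)$. These are exactly the ticks with $a_w(t)=s$. Over them, the anchors $y_t^w$ and $y_t^{2w}$ take at most $2q\le n$ values, all known at tick $s$. For $w=W$, only the anchors $y_t^W$ are used.

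Each machine $m\in S_w$ makes $b_{m,w}$ oracle calls at these points. Let $G_t^w(y)$ be the stochastic gradient at $y$, averaged first over each machine's calls and then uniformly over $S_w$.

> **Algorithm 1: Pipelined Nested SGD (PN-SGD)**
>
> **Input:** $\eta,T,\kappa,W$ and a target accuracy $\epsilon$.
>
> 1. Compute an unbiased estimate $\hat g$ of $\nabla F(0)$ with variance at most $\epsilon$. Whenever $a_w(t)\le0$, the anchors $y_t^w,y_t^{2w}$ equal $0$, and we set $G_t^w(0)=\hat g$.
> 2. **For** $t=0,\dots,T-1$, the root does the following.
>    - If $t>0$, it launches the job $(w,t)$ for each window $w$ that divides $t$.
>    - It forms $v_t=G_t^W(y_t^W)+\sum_{w<W}\big(G_t^w(y_t^w)-G_t^w(y_t^{2w})\big)$.
>    - It sets $x_{t+1}=x_t-\eta v_t$.
>
> **Output:** $\hat x$, uniform on $x_0,\dots,x_{T-1}$.

The telescoping estimator is the nested variance reduction of Zhou, Xu and Gu [10]. Aggregation along a tree toward a chosen machine appears in [9], and delayed relaying in [11]. The new elements are the matching of windows to distances in (3.1) and the delayed, extrapolated anchors in (3.2). Extrapolation helps because the deviations of a curve from straight lines are square-summable across scales, a classical fact [12]. The variances of the different windows therefore need not add up.

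**Theorem 3.1.** *Consider any connected graph, any problem in $\mathcal F_M^2(L,\Delta,\tau)$, and $n$-point oracles with $n\ge2$. For all $K\ge1$ and $R\ge CD$, Algorithm 1 with the parameters of Appendix B runs in at most $R$ rounds and satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\preceq\frac{\bar D\Delta\tau}R+\mathcal E(\chi).$$

*It uses only the edges of a spanning tree, and each edge carries $O(n)$ vectors per round on average.*

The condition on $R$ is necessary up to a constant. If $R<D/2$, some machine cannot influence the output. Give it the function $\frac L2x^2\pm M\sqrt{2\Delta L}\,x$, and give the others $\frac L2x^2$. For one of the two signs, the error is at least $2\Delta L$.

**Theorem 3.2.** *Fix a connected graph, $n,K\ge1$ and $R\ge D$. For every randomized algorithm there is a problem in $\mathcal F_M^2(L,\Delta,\tau)$, with $n$-point oracles and $d\preceq MKR\log(nMKR)$, on which*

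$$\mathbb E\|\nabla F(\hat x)\|^2\succeq\min\Big\{\Delta L,\ \frac{D_{\rm sep}\Delta\tau}R+\mathcal E(1)\Big\}.$$

The point $0$ satisfies $\|\nabla F(0)\|^2\le2\Delta L$, which accounts for the cap. Together, the two theorems have three consequences.

- If $n\ge\max\{2,\sqrt{\log M}\}$, the min-max rate is determined up to constants whenever $D_{\rm sep}\approx\bar D$. On every other graph it is determined up to $O(\log^2M)$ in the heterogeneity term.
- If in addition $\bar D\Delta\tau/R\preceq\mathcal E(1)$, the min-max rate is $\min\{\Delta L,\mathcal E(1)\}$, **whatever the graph**.
- On complete graphs and square grids, $n=2$ already gives the min-max rate. In particular, the $\sqrt K$ in (1.2), which [1] expected to be removable, is necessary once $\sigma^2\succeq\sqrt K\Delta L/R$.

### 3.1 The Perspective of Reducing Rounds and Messages

In terms of a target $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$, Theorem 3.1 uses $O(R_\epsilon)$ rounds, where

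$$R_\epsilon:=D+\frac{\bar D\Delta\tau}\epsilon+\frac{\Delta L}{K\epsilon}+\min\Big\{\frac{\chi\Delta L}{\sqrt K\epsilon},\frac{\sigma\Delta L}{K\epsilon^{3/2}}\Big\}+\frac{\sigma^2}{MK\epsilon}+\frac{\sigma\Delta L}{MK\epsilon^{3/2}}. \tag{3.3}$$

For example, take a ring with $\tau\le L/(M\sqrt K)$, $\sigma^2=M^2K\epsilon$ and $\Delta L/\epsilon\ge M\sqrt K$. The emulated guarantee needs order $\sqrt M\Delta L/(\sqrt K\epsilon)$ rounds, while (3.3) is of order $\chi\Delta L/(\sqrt K\epsilon)$.

The same mechanism saves messages when all-to-all communication is available. A machine assigned to a long window can compute for many rounds and reply once.

**Theorem 3.3.** *Consider the complete graph, a problem in $\mathcal F_M^2(L,\Delta,\tau)$, and two-point oracles. A variant of Algorithm 1 reaches $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ in $O(R_\epsilon)$ rounds. The total number of vectors it sends, counted once per recipient, is*

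$$O\Big(M+\frac{\sqrt M\,\Delta\tau}\epsilon+R_\epsilon\log^3M\Big).$$

This is the setting of [1, Theorem 3.1]. After initialization, the average number of messages per round falls from order $M$ to $O(\sqrt M)$. It falls to $O(\log^3M)$ when $\sqrt M\Delta\tau/\epsilon\preceq R_\epsilon$.

With exact gradients, the count $M+\sqrt M\Delta\tau/\epsilon$ is known from client sampling [13]. With noise, sampling alone loses the oracle calls of the machines left out. Theorem 3.3 keeps the full speed-up in $M$.

## 4 Discussion and Open Problems

The results separate two costs of a network. Heterogeneity forces information to travel, and its cost grows with distance. Mean-squared smooth noise can be averaged at every distance simultaneously, so its cost is essentially independent of the topology.

Three gaps remain. We do not know whether the factor $\sqrt{\log M}$ is needed on a ring with two-point oracles. On graphs such as expanders, $D_{\rm sep}$ and $\bar D$ differ by logarithmic factors, and the exact heterogeneity term is open. We also prove no lower bound on the message count in Theorem 3.3.

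The algorithm assumes a static graph and known problem parameters. Time-varying graphs and the partial participation model of [1] are not treated here.

## A Proof of Lower Bounds

We use a chain in the style of [14, 15]. Splitting a chain between two distant groups follows [17, 18, 7]. Hiding a direction behind weakly biased signs follows [16]. The idea of limiting each machine's progress within a round through noise appears in [19], for oracles with bounded variance.

### A.1 The chain

Let $\mathcal U\subset\{\pm k^{-1/2}\}^k$ have pairwise distances at least $1$ and size $|\mathcal U|\ge e^{k/8}$. Greedy selection produces such a set, because by Hoeffding's inequality a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points.

Fix the following smooth maps on $\mathbb R^k$, with radial profiles that do not depend on $k$.

- The function $\phi$ is radial and non-increasing. It equals $1$ up to radius $1/8$ and vanishes from radius $1/4$ on.
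- The function $\psi$ is radial and non-increasing, with values in $[0,1]$. It is constant near $0$, has radial slope at most $-1$ on $[1/8,1/4]$, and vanishes from radius $1/3$ on.
- The map $\Pi$ is $\Pi(x)=\pi(\|x\|)\,x/\|x\|$. Here $\pi(r)=r$ on $[0,2]$, $0\le\pi'\le1$, and $\pi=3$ on $[4,\infty)$.

Their first two derivatives are bounded by numerical constants. The Jacobian $\Pi'$ has norm at most $1$.

Write $x=(x_1,\dots,x_T)\in(\mathbb R^k)^T$. For $u\in\mathcal U^T$ and vectors $\xi_t$ of norm at most $1$, put $\phi_t=\phi(x_t-u_t)$ and

$$\Phi(x)=\sum_{t=1}^T\Big(\tfrac12\|x_t\|^2-A\psi(x_t-u_t)\Big),\qquad \Gamma_\xi(x)=\sum_{t=1}^T\Big(\prod_{s<t}\phi_s\Big)(1-\phi_t)\langle\xi_t,\Pi(x_t)\rangle.$$

The hard objective is $H=\Phi-\Gamma_u$.

We say that $x$ *hits* $u_s$ if $\|x_s-u_s\|<1/2$. For fixed $x_s$, at most one element of $\mathcal U$ is this close.

The *$j$-truncation* of $\Phi$ or $\Gamma_\xi$ replaces $\phi_s$ and $\psi(x_s-u_s)$ by zero for all $s\ge j$. It depends only on $u_{<j}$ and $\xi_{\le j}$. It agrees with the original function near any point that hits none of $u_j,\dots,u_T$.

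**Lemma 1.** *For a suitable numerical constant $A$:*

1. *$|\Gamma_\xi|$, $\|\nabla\Gamma_\xi\|$, $\|\nabla^2\Gamma_\xi\|$ and $\|\nabla^2\Phi\|$ are at most $C$.*
2. *$H(0)-\inf H\le CT$.*
3. *$\|\nabla H(x)\|\ge1/4$ unless $x$ hits $u_T$.*

*Proof.* Let $l_t=\langle\xi_t,\Pi(x_t)\rangle$ and $p_t=1-\phi_t$. Define $\Gamma_{T+1}=0$ and $\Gamma_t=p_tl_t+\phi_t\Gamma_{t+1}$. Then $\Gamma_\xi=\Gamma_1$ and $|\Gamma_t|\le3$. Moreover,

$$\nabla_t\Gamma_\xi=\Big(\prod_{s<t}\phi_s\Big)Q_t,\qquad Q_t=p_t\nabla l_t+(\Gamma_{t+1}-l_t)\nabla\phi_t.$$

The function $1-\phi$ is nonnegative with bounded Hessian, so $\|\nabla\phi_t\|^2\le Cp_t$. Hence $\|Q_t\|^2\le Cp_t$, and

$$\|\nabla\Gamma_\xi\|^2\le C\sum_tp_t\prod_{s<t}(1-p_s)\le C.$$

The diagonal Hessian blocks are bounded. Since $Q_t$ depends only on the blocks from $t$ on, the Hessian block $(s,t)$ with $s<t$ is $\big(\prod_{i<t,\,i\ne s}\phi_i\big)\nabla\phi_sQ_t^\top$. Its squared Frobenius norm is at most

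$$C\,p_sp_t\prod_{i<t,\ i\ne s}(1-p_i).$$

Apart from $C$, this is the probability that independent trials with success probabilities $p_i$ have their first two successes at $s$ and $t$. These probabilities sum to at most one, which bounds $\nabla^2\Gamma_\xi$. The Hessian of $\Phi$ is block diagonal with bounded blocks. This proves part 1.

Part 2 follows from $H(0)=0$ and $H\ge-AT-3$.

For part 3, let $C_0$ be the bound on $\|\nabla\Gamma_\xi\|$, which does not depend on $A$, and set $A=C_0+3$. Let $t$ be the first index with $r:=\|x_t-u_t\|>1/8$.

If $r\le1/4$, then $\|\nabla_tH\|\ge A-5/4-C_0>1$. If $r>1/4$, then

$$\nabla_tH=x_t-\Pi'(x_t)^\top u_t-A\nabla\psi(x_t-u_t).$$

For $\|x_t\|\le2$, this is $x_t-u_t$ times a factor of at least one. For $\|x_t\|>2$, the last term vanishes and the norm is at least $1$. ∎

### A.2 Comparing with an ideal run

Draw $u$ uniformly from $\mathcal U^T$. Below we always have $T\le MKR+1$, and we take $k=\lceil C\log(nMKR)\rceil$. An *ancestor* of an oracle call is an earlier call whose answer can reach the machine before that call is made.

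Assign each call an index $j\in[T]$. In the *ideal run*, a call of index $j$ is answered using the $j$-truncation.

**Lemma 2.** *Suppose that the following hold in the ideal run. Each point queried by a call of index $j$ hits each $u_s$ with $s\ge j$ with probability at most $e^{-k/32}$. The output is independent of $u_T$. Then, for some $u$, the real run has $\mathbb E\|\nabla H(\hat x)\|^2\ge1/32$.*

*Proof.* Couple the two runs with the same randomness. By a union bound, with probability at least $1-(nMKR+1)Te^{-k/32}\ge1/2$, none of these hits occurs and the ideal output does not hit $u_T$. On this event the two runs coincide, by induction over the calls. Apply Lemma 1(3) and average over $u$. ∎

A point that is independent of $u_s$ hits it with probability at most $1/|\mathcal U|$, so it meets the condition of Lemma 2.

We rescale instances by replacing each function $f$ with $\ell\lambda^2f(x/\lambda)$. This multiplies Hessians by $\ell$, gradients by $\ell\lambda$, and the initial gap by $\ell\lambda^2$.

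### A.3 Proof of Theorem 3.2

It suffices to prove the bound for each nonzero term separately.

**Heterogeneity.** Let $S,S'$ attain $D_{\rm sep}=\mu h$, where $h=\operatorname{dist}(S,S')$ and $\mu=\min\{|S|,|S'|\}/M$. Put $S_t=S$ for odd $t$ and $S_t=S'$ for even $t$. Give machine $m$ an exact oracle for

$$F_m=\mu\Phi-\Gamma_{\xi^m},\qquad \xi_t^m=\frac{\mu M}{|S_t|}\,\mathbf 1\{m\in S_t\}\,u_t.$$

Then $\|\xi_t^m\|\le1$ and $F=\mu H$.

Split the rounds into epochs of $h$ rounds, and let $T=\lceil R/h\rceil+1\le3R/h$. A call by machine $m$ in the $i$-th round of epoch $j$ is *informed* if $\operatorname{dist}(m,S_j)<i$. Give informed calls index $j+1$, and give the other calls index $j$.

An uninformed machine is outside $S_j$, so $\xi_j^m=0$ and its truncation depends only on $u_{<j}$. An informed machine is outside $S_{j+1}$, so its truncation depends only on $u_{\le j}$. By the triangle inequality, an uninformed call has no informed ancestor in its epoch. Hence every ideal query of index $j$ is independent of $u_{\ge j}$, and the output is independent of $u_T$. Lemma 2 applies.

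Take $\ell=c\tau$, so that all Hessians have norm at most $\tau/2\le L$. Choose $\lambda$ with $\ell\lambda^2\mu T=c\Delta$. The rescaled problem is in the class, and its error is

$$\succeq(\ell\lambda\mu)^2\approx\frac{\mu\Delta\tau}T\succeq\frac{D_{\rm sep}\Delta\tau}R.$$

For the remaining terms all machines are identical, and we allow all-to-all communication.

**Sequential depth.** Use an exact oracle for $H$ with $T=KR+1$. Give the $j$-th call of each machine index $j$. Its ideal query depends only on $u_{<j}$, so Lemma 2 applies. With $\ell=cL$ and $\ell\lambda^2T=c\Delta$, the error is $\succeq\Delta L/(KR)$.

**Estimation.** Let $f(x;z)=\frac L2x^2-zx$, where $z\sim\mathcal N(\pm\alpha,\sigma^2)$ and $\alpha^2=\min\{\Delta L,\sigma^2/(4MKR)\}$. The two laws of all the seeds have KL divergence at most $1/2$, so their total variation distance is at most $1/2$. For one of the signs, $\hat x$ fails to have that sign with probability at least $1/4$. The error is then at least $\alpha^2/4$.

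**Noise along the chain.** Fix an integer $J\ge1$ and let $\theta=1/(4\sqrt J)$. The seed is a sequence $\xi$ with $\xi_t\in\{\pm k^{-1/2}\}^k$. All its coordinates are independent, and $\mathbb E\xi_t=\theta u_t$. The oracle evaluates $\theta\Phi-\Gamma_\xi$ and its gradient. The mean function is $\theta H$. By Lemma 1, every sample is $C$-smooth and the gradient variance is at most $C$.

Suppose the calls are divided into $T-1$ epochs, so that each call has at most $J$ ancestors in its own epoch and none in later epochs. Give the calls of epoch $j$ index $j$. The ideal output is independent of $u_T$.

An ideal query in epoch $j$ is independent of $u_{>j}$. It depends on $u_j$ only through at most $J$ samples of $\xi_j$. Let $r_v$ be the likelihood ratio of these samples when $u_j=v$, relative to uniform signs. Write $\mathbb E_0$ for the expectation under uniform signs. Then $\mathbb E_0r_v^2\le(1+\theta^2)^{kJ}\le e^{k/16}$. By Cauchy–Schwarz, a query point $x$ hits $u_j$ with probability

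$$\frac1{|\mathcal U|}\sum_{v\in\mathcal U}\mathbb E_0\big[r_v\mathbf 1\{\|x_j-v\|<1/2\}\big]\le\sqrt{\frac{e^{k/16}}{|\mathcal U|}}\le e^{-k/32}.$$

So Lemma 2 applies. Take $\ell=cL$ and the largest $\lambda$ with $\ell\lambda\le c\sigma$ and $\ell\lambda^2\theta T\le c\Delta$. The error is

$$\succeq(\ell\lambda\theta)^2\approx\min\Big\{\frac{\sigma^2}J,\frac{\Delta L}{\sqrt J\,T}\Big\}.$$

We use two divisions into epochs.

- Within each round, an epoch consists of $J\le K$ consecutive calls on every machine. Then $T\le3KR/J$. Put $(N,\alpha)=(K,\Delta L/R)$.
- List all calls in time order and cut the list into pieces of length $J\le MKR$. Then $T\le3MKR/J$. Put $(N,\alpha)=(MKR,\Delta L)$.

In both cases the error is $\succeq\min\{\sigma^2/J,\alpha\sqrt J/N\}$. Choosing $J=\min\{N,\lceil(\sigma^2N/\alpha)^{2/3}\rceil\}$ shows that it is

$$\succeq\min\{\sigma^2,\ G,\ \alpha/\sqrt N\},\qquad G:=(\sigma\alpha/N)^{2/3}.$$

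Since $G=(\sigma^2)^{1/3}(\alpha/N)^{2/3}$, the inequality $G>\sigma^2$ implies $G\le\alpha/N\le\Delta L/(KR)$. That case is covered by the sequential bound. The first division therefore gives the middle term of $\mathcal E(1)$.

Also $G=(\sigma^2/N)^{1/3}(\alpha/\sqrt N)^{2/3}$, so $G>\alpha/\sqrt N$ implies $G\le\sigma^2/N$. For the second division, that case is covered by the estimation bound. This gives the term $(\sigma\Delta L/(MKR))^{2/3}$, capped at $\Delta L$. ∎

### A.4 Proof of Proposition 2.1

If two sets are at distance $h$, one of them lies entirely at distance at least $h/2$ from the root. Hence $D_{\rm sep}\le2\bar D$.

For the other direction we use Bourgain's theorem in the following form [20]. Every metric space with $M\ge2$ points has a random nonempty subset $Y$ such that, for all $m,m'$,

$$\mathbb E\,|\operatorname{dist}(m,Y)-\operatorname{dist}(m',Y)|\succeq\frac{\operatorname{dist}(m,m')}{\log M}.$$

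The average pairwise distance is at least $\bar D$. So some integer-valued 1-Lipschitz function $f$ has average pairwise difference $\succeq\bar D/\log M$.

Let $f_0$ be an integer median of $f$. For $t\ge1$, the sets $\{f\le f_0\}$ and $\{f\ge f_0+t\}$ are at distance at least $t$, and the first contains at least half of the machines. The second therefore contains at most a fraction $D_{\rm sep}/t$ of them. The same holds below the median. Summing over $t\le M$ bounds the average of $|f-f_0|$ by $2D_{\rm sep}(1+\ln M)$. The average pairwise difference is at most twice this. ∎

## B Proof of Theorem 3.1

Fix $\epsilon>0$ and set

$$\Lambda=\tau K\bar D+L+L\min\Big\{\chi\sqrt K,\frac\sigma{\sqrt\epsilon}\Big\}+\frac{L\sigma}{M\sqrt\epsilon},\qquad \eta=\frac c\Lambda,\qquad T=\Big\lceil\frac\Delta{\eta\epsilon}\Big\rceil.$$

Let $W$ be the smallest power of two that is at least $\max\{4KM,\sigma^2/(M\epsilon)\}$. Then $S_W=[M]$. We distinguish two cases.

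- **Case I:** $\chi^2K\le\sigma^2/\epsilon$. Set $\kappa=4K$.
- **Case II:** $\chi^2K>\sigma^2/\epsilon$. Set $\kappa=1+\sigma^2/\epsilon$.

### B.1 The schedule

**Lemma 3.** *Algorithm 1 can be executed in $O(D+\sigma^2/(MK\epsilon)+T/K)$ rounds, with the communication stated in Theorem 3.1.*

*Proof.* To compute $\hat g$, each machine makes $1+\lceil\sigma^2/(M\epsilon)\rceil$ calls at $0$. The results are summed along a breadth-first tree in at most $D$ further rounds.

After that, group the rounds into phases of 28 rounds, and divide each phase into $K$ ticks. Every machine has 28 calls per tick, and a message crosses an edge within $K$ ticks.

Consider the job $(w,s)$ and a machine of $S_w$ at distance $h\le w/(4K)$ from the root. It receives the anchors by time $s+hK$. We require it to make its calls during $[s+hK,\ s+w-hK)$, an interval of at least $w/2$ ticks. It then adds its results to those of its children and forwards the sums. The root has the full result by time $s+w$, when it is first needed.

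For fixed $w$, these intervals are disjoint. If each job is spread evenly over its interval, the load of machine $m$ per tick is at most

$$\sum_w\frac{2b_{m,w}}w\le2\sum_w\Big(\frac1w+\varphi\Big(\frac w{m\kappa}\Big)+\varphi\Big(\frac wW\Big)\Big)\le2(2+7+4)=26.$$

This is a fractional assignment of calls to ticks, with integer demands and capacities. By integrality of network flows, an integral assignment exists. It can be fixed in advance.

Only jobs with $w\ge4K$ use any edge. There are at most $\sum_{w\ge4K}T/w\le T/(2K)$ of them, and each sends $O(n)$ vectors per tree edge. ∎

### B.2 The anchors

For a random sequence $z$, write $\|z\|_*^2=\sum_{t=0}^{T-1}\mathbb E\|z_t\|^2$. Put

$$\dot x_t=x_{t+1}-x_t,\qquad X=\|\dot x\|_*,\qquad Z_w=\frac{\|y^w-y^{2w}\|_*}w.$$

All second moments are finite, by induction on $t$.

**Lemma 4.** *There are numbers $\beta_w\ge0$ with $\sum_w\beta_w\le1$ such that $Z_w^2\preceq(\beta_w+q^{-2})X^2$ for all $w<W$. In particular, $Z_w\preceq X$.*

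*Proof.* Extend $\dot x$ by zero outside $\{0,\dots,T-1\}$. For $s\in w\mathbb Z$, define

$$d_w(s)=x_s-2x_{s-w}+x_{s-2w}=\sqrt w\sum_te_{w,s}(t)\,\dot x_t,\qquad e_{w,s}=\frac{\mathbf 1_{[s-w,s)}-\mathbf 1_{[s-2w,s-w)}}{\sqrt w}.$$

Let $w\le w'$. The function $e_{w',s'}$ is constant on each half of the support of $e_{w,s}$. Their inner product therefore vanishes unless $s-w\in\{s',s'-w',s'-2w'\}$. In that case its absolute value is at most $2\sqrt{w/w'}$.

So each function has a nonzero inner product with at most three functions of each scale. The absolute row sums of the Gram matrix are at most $6\sum_{i\in\mathbb Z}2^{-|i|/2}<35$, and hence so is its norm. Applying this to each coordinate of $\dot x$ gives, on every sample path,

$$\sum_w\frac1w\sum_{s\in w\mathbb Z}\|d_w(s)\|^2\le35\sum_t\|\dot x_t\|^2. \tag{B.1}$$

Let $\tilde y_t^w=x_a+\lambda(x_a-x_{a-w})$ be the anchor without rounding, where $a=a_w(t)$ and $\lambda=(t-a)/w\in[1,2)$. The index $a_{2w}(t)$ equals $a-w$ or $a-2w$. Direct expansion gives, in these two cases respectively,

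$$\tilde y_t^w-\tilde y_t^{2w}=\begin{cases}(1+\lambda)\,d_w(a)+\frac{1+\lambda}2\,d_w(a-w),\\[3pt](1+\lambda)\,d_w(a)+(2+\lambda)\,d_w(a-w)+\frac{2+\lambda}2\,d_w(a-2w).\end{cases}$$

All coefficients are at most $4$, and each $d_w(s)$ occurs for at most $3w$ values of $t$. By (B.1),

$$\sum_{w<W}\frac{\|\tilde y^w-\tilde y^{2w}\|_*^2}{w^2}\preceq X^2.$$

Let $\beta_w$ be the terms of this sum, normalized to total at most one.

Finally, $\|y_t^w-\tilde y_t^w\|^2\le q^{-2}w\sum_{i=a-w}^{a-1}\|\dot x_i\|^2$, and each value of $a$ occurs for $w$ ticks. Thus $\|y^w-\tilde y^w\|_*\le wX/q$. The triangle inequality completes the proof. ∎

### B.3 The estimation error

**Lemma 5.** *The errors $\delta_t=v_t-\nabla F(x_t)$ satisfy $\|\delta\|_*^2\preceq\Lambda^2X^2+T\epsilon$, with a constant that does not depend on $\eta$.*

*Proof.* Let $h_w=M_w^{-1}\sum_{m\in S_w}F_m-F$, so that $h_W=0$. Let $\xi_t^w$ be the window-$w$ term of $v_t$ minus its mean given the anchors. Telescoping gives

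$$\delta_t=\big[\nabla F(y_t^1)-\nabla F(x_t)\big]+\sum_{w<W}\big[\nabla h_w(y_t^w)-\nabla h_w(y_t^{2w})\big]+\sum_w\xi_t^w. \tag{B.2}$$

Since $y_t^1-x_t=\dot x_{t-2}-\dot x_{t-1}$, the first term has $\|\cdot\|_*$-norm at most $2LX$.

*Bias.* The functions $F_m-F$ sum to zero. Hence $\nabla h_w$ is Lipschitz with constant

$$\tau_w\le\tau\min\Big\{1,\frac{M-M_w}{M_w}\Big\}\le2\tau\,\frac{M-M_w}M.$$

Machine $m$ is outside $S_w$ only if $w<4K\operatorname{dist}(1,m)$, and these windows sum to at most $8K\operatorname{dist}(1,m)$. Therefore $\sum_ww\tau_w\le16\tau K\bar D$. By Lemma 4, the second term of (B.2) has norm at most

$$\sum_{w<W}w\tau_wZ_w\preceq\tau K\bar D\,X.$$

*Orthogonality of the noise.* Order the jobs by launch time, break ties by window, and put $\hat g$ first. The anchors of a job are determined by the items before it, and its seeds are independent of those items. For fixed $t$, the $\xi_t^w$ are thus martingale differences belonging to distinct items. Hence

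$$\Big\|\sum_w\xi^w\Big\|_*^2=\sum_w\|\xi^w\|_*^2.$$

Put $\nu_w=M_w^{-2}\sum_{m\in S_w}1/b_{m,w}$. By Definition 2,

$$\|\xi^w\|_*^2\le\nu_w\min\{L^2w^2Z_w^2,\ 4\sigma^2T\}\qquad(w<W). \tag{B.3}$$

The top window has $\sigma^2\nu_W\le\sigma^2/(MW)\le\epsilon$, and $\hat g$ also has variance at most $\epsilon$. So $\|\xi^W\|_*^2\le T\epsilon$.

*The coefficients $\nu_w$.* Write $y=w/\kappa$. We have $S_w=[M_w]$ and $w/b_{m,w}\le\sqrt{m/y}+\sqrt{y/m}$. Summing over $m$ gives

$$w^2\nu_w\le\kappa\Big[\Big(\frac y{M_w}\Big)^{1/2}+2\Big(\frac y{M_w}\Big)^{3/2}\Big]. \tag{B.4}$$

When $M_w=M$, the second summand in the batch size (3.1) gives $w^2\nu_w\le\sqrt{wW}/M$. Hence

$$\sum_{w:\,M_w=M}w^2\nu_w\preceq\frac WM\preceq K+\frac{\sigma^2}{M^2\epsilon}. \tag{B.5}$$

*Case I.* Here $S_w=B(y)$. For $y<M$, (2.1) gives $M_w\ge y$, so (B.4) yields

$$w^2\nu_w\le12K\sqrt{y/|B(y)|}.$$

Each of these numbers is at most $12K$. Their sum is $\preceq K\rho$: the terms with $y<1$ form a geometric series, and each interval $[2^j,2^{j+1})$ contains at most one value of $y$. By (B.3) and Lemma 4, these windows contribute

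$$\preceq L^2X^2\sum_{w<4KM}w^2\nu_w\,(\beta_w+q^{-2})\preceq L^2K\Big(1+\frac\rho{q^2}\Big)X^2\preceq L^2\chi^2KX^2.$$

For $y\ge M$ we have $M_w=M$. By (B.5), the remaining windows below $W$ contribute $\preceq L^2\big(K+\sigma^2/(M^2\epsilon)\big)X^2$. Both contributions are $\preceq\Lambda^2X^2$.

*Case II.* For $y\le1$, (B.4) gives $w^2\nu_w\le3\kappa\sqrt y$. By the first bound in (B.3), these windows contribute $\preceq L^2\kappa X^2\preceq\Lambda^2X^2$.

For $y>1$, (B.4) gives $\nu_w\le3/(\kappa\sqrt y)$. By the second bound in (B.3), these windows contribute $\preceq\sigma^2T/\kappa\le T\epsilon$. ∎

### B.4 Completing the proof

For $\eta\le1/(2L)$, smoothness gives

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac1{4\eta}\|\dot x_t\|^2+\frac\eta2\|\delta_t\|^2.$$

Summing over $t$ and applying Lemma 5,

$$\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Delta}\eta-\Big(\frac1{2\eta^2}-C\Lambda^2\Big)X^2+CT\epsilon.$$

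If the constant in $\eta=c/\Lambda$ is small enough, the bracket is nonnegative. Then $\mathbb E\|\nabla F(\hat x)\|^2\preceq\epsilon$.

Since $T\preceq1+\Delta\Lambda/\epsilon$, Lemma 3 bounds the number of rounds by $O(R_\epsilon)$, with $R_\epsilon$ as in (3.3). Take $\epsilon$ to be a large enough constant multiple of $\bar D\Delta\tau/R+\mathcal E(\chi)$. For $R\ge CD$, the number of rounds is then at most $R$. ∎

## C Proof of Theorem 3.3

On the complete graph, $\bar D\approx\chi\approx1$. Keep the parameters of Appendix B, with $q=1$. Set

$$\ell=1+\lceil\log_2M\rceil,\qquad w_*=\frac{\sqrt M\,\Lambda}\tau,$$

with $w_*=\infty$ if $\tau=0$. At most $\ell$ windows lie in $[4K,4KM)$.

**The variant.** Windows $w<4K$ still use the root alone. Each job with $w\ge4K$ draws a fresh, uniformly random set of

$$M_w=\min\Big\{M,\ \Big\lceil\frac{\ell^2w}K+M\Big(\frac w{w_*}\Big)^{3/2}\Big\rceil\Big\}$$

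machines. For every window, each participating machine uses the batch size

$$b_w=\Big\lceil w\,\varphi\Big(\frac w\kappa\Big)+w\,\varphi\Big(\frac wW\Big)+\frac w\ell\,\mathbf 1\{4K\le w<4KM\}\Big\rceil.$$

Even a machine selected for every job has load at most $2(2+7+4+1)=28$ per tick. So the round bound of Lemma 3 still holds. Also $M_w=M$ for all $w\ge4KM$, including $w=W$.

**Estimation error.** We check that Lemma 5 still holds. Only the windows $w<4K$ are biased, and they are bounded as before. The oracle noise satisfies (B.3) with $\nu_w=1/(M_wb_w)$. The bound (B.5) and the bound for the top window are unchanged.

In Case II, $\nu_w\le1/(w\varphi(w/\kappa))$, which gives both estimates used there.

In Case I, there are three kinds of window.

- Those with $w<4K$ have $\sum w^2\nu_w\preceq K$.
- Those with $w\ge4K$ and $M_w<M$ have $w^2\nu_w\le K/\ell$, and there are at most $\ell$ of them.
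- Those with $M_w=M$ are covered by (B.5).

Hence $\sum_ww^2\nu_w\preceq K+\sigma^2/(M^2\epsilon)$, as required.

It remains to bound the noise caused by drawing the set of machines. This noise is conditionally centered, and it vanishes if $M_w=M$. Otherwise $w<w_*$, and its conditional variance at tick $t$ is at most $\tau^2\|y_t^w-y_t^{2w}\|^2/M_w$. Its total contribution is

$$\preceq\tau^2X^2\sum_{w<w_*}\frac{w^2}{M(w/w_*)^{3/2}}\preceq\frac{\tau^2w_*^2}MX^2=\Lambda^2X^2.$$

So Lemma 5 holds. After scaling $\epsilon$ by a constant, Section B.4 gives the stated accuracy and number of rounds.

**Messages.** Initialization takes $O(M)$ vectors. A job with $w\ge4K$ sends two anchors to each selected machine and receives one vector back. There are at most $T/w$ such jobs for each $w$, and

$$M_w\le\min\Big\{M,\frac{2\ell^2w}K\Big\}+M\min\Big\{1,\Big(\frac w{w_*}\Big)^{3/2}\Big\}.$$

Therefore

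$$\sum_{w\ge4K}\frac{TM_w}w\preceq\frac{\ell^3T}K+\frac{MT}{w_*}\preceq R_\epsilon\log^3M+\frac{\sqrt M\,\Delta\tau}\epsilon+\sqrt M,$$

where the last step uses $T\preceq1+\Delta\Lambda/\epsilon$ and $\tau\le2\Lambda$. ∎
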